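# On the Capacity of the Gaussian Channel with Oversampled Polar Quantization: A Gaussian Perimeter Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bandlimited complex additive white Gaussian noise (AWGN) channel whose output is ideally low-pass filtered, oversampled and polar-quantized. The quantizer has $b_1\ge1$ phase bits and $b_2\ge1$ magnitude bits, with thresholds $\rho_l$ fixed relative to the rms received level. We prove that if
$$2^{b_1}+4\sqrt{\pi}\sum_l\rho_le^{-\rho_l^2}>4\sqrt3,$$
then, at every signal-to-noise ratio (SNR), the capacity tends to the unquantized value $\log(1+\mathrm{SNR})$ as the sampling rate grows. If the inequality is reversed, a fixed gap remains at all sufficiently high SNR, for every input and every sampling rate. In particular, two phase bits and one well-placed magnitude threshold are asymptotically lossless, without dither. The condition says that the quantizer boundaries are crossed more than twice per Nyquist interval. Under explicit nondegeneracy conditions, we obtain the same threshold for planar quantizers with piecewise algebraic boundaries, where the crossing rate is a multiple of the Gaussian perimeter. No rate of convergence in the sampling rate is obtained.

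**Index Terms**—Low-resolution ADCs, Capacity, Polar Quantization, Oversampling, Level Crossings, AWGN

## I. Introduction

Coarse analog-to-digital converters (ADCs) save power, but they discard information. A receiver designer therefore needs to know which quantizers are good enough. For receivers that sample once per symbol, Singh et al. [1] studied the real AWGN channel, and Bernardo, Zhu and Evans studied phase quantization [2] and polar quantization [3]. The magnitude branch of [3] is meant to recover the degrees of freedom that a phase quantizer leaves unused. At the symbol rate, however, the capacity cannot exceed the number of quantizer bits.

Faster sampling lifts this ceiling. Gilbert [4] and Shamai [5] showed this for noiseless one-bit receivers, and Koch and Lapidoth [6] showed that oversampling also helps at low SNR. Bender et al. [7] studied the continuous-time one-bit channel and related its loss to the low zero-crossing rate of a Gaussian signal. Deng et al. [8] raised the question of oversampling with multi-bit quantizers.

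A fast receiver observes the times at which the signal crosses a quantizer boundary. The classical way to prove that such times determine a signal is to take two candidate signals and build a bandlimited function with too many zeros. For real signals, this function is their difference [9]. For crossings of rays, it is their cross product, as in Logan's theorem [10]. For crossings of circles, it is the difference of their squared magnitudes, and even then the signal is not unique [11]. The last two arguments each need more than two crossings per Nyquist interval from a single family of boundaries. The $(2,1)$-bit quantizer of [3] has $1.155$ phase crossings and at most $0.878$ magnitude crossings, so neither argument applies.

In this paper, we prove that the two rates add. More generally, for nondegenerate piecewise algebraic quantizers, the total crossing rate decides the question, with threshold two (Theorem 1). Above the threshold, the crossing times determine a Gaussian signal up to one global isometry, and the Shannon capacity is approached at every SNR. Below it, a gap remains at high SNR.

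The proof adapts three ideas from other settings: the monodromy proof of the uniform position principle [12], the use of tangent spaces to prove generic identifiability [13], and the MMSE dimension [14]. We carry them out for stationary processes, using von Neumann dimension in place of linear algebra.

## II. Problem Formulation and Main Result

We identify $\mathbb C$ with $\mathbb R^2$, measure time in Nyquist intervals, and use natural logarithms. Let $s$ be the SNR and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. After ideal low-pass filtering and gain normalization, a codeword $X_1,\dots,X_n\in\mathbb R^2$ is received as
$$Z(t)=\sum_{k=1}^nX_k\operatorname{sinc}(t-k)+\sum_{k\in\mathbb Z}N_k\operatorname{sinc}(t-k).\tag{1}$$
The $N_k$ are i.i.d. $\mathcal N(0,I_2/(1+s))$. The codeword energy, averaged over messages, is at most $2ns/(1+s)$. Thus each real component has unit received power at full transmit power.

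The decoder observes $Y_j=Q(Z(j/L))$ for $1\le j\le nL$, where $Q$ takes finitely many values. Let $C_L(s)$ be the supremum of the rates achievable with vanishing error probability as $n\to\infty$. Clearly $C_L(s)\le\log(1+s)$. The channel of [3] is the case $L=1$ with a polar quantizer.

**Definition 1.** A quantizer is *piecewise algebraic* if it is locally constant outside a closed set $\Gamma$ made of finitely many points and finitely many disjoint smooth arcs, where:

- each arc lies in the zero set of an irreducible real polynomial $f$, with $\nabla f\ne0$ on the arc;
- $Q$ takes different values on the two sides of each arc.

Let $\mathcal F$ be the set of these polynomials, one for each curve. They are irreducible over $\mathbb C$, since they have smooth real zeros. The *crossing rate* is
$$\kappa=\frac1{\sqrt{6\pi}}\int_\Gamma e^{-|z|^2/2}\,|dz|.\tag{2}$$
We write $\kappa_\parallel$ for the largest contribution to (2) made by straight pieces of $\Gamma$ that share one direction.

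By Rice's formula [15], $\kappa$ is the mean number of crossings of $\Gamma$ per unit time under stationary Gaussian signaling. Our main result is the following.

**Theorem 1.** *Let $Q$ be piecewise algebraic.*

*(a) Suppose that $\kappa>2$, $\kappa-\kappa_\parallel>1$ and $|\mathcal F|\ge2$, and that no nonzero affine vector field is tangent to all the arcs of $\Gamma$. Then, for every $s>0$,*
$$\lim_{L\to\infty}C_L(s)=\log(1+s).$$

*(b) Suppose that $\kappa<2$ and $\kappa_\parallel<1$. Then there are $\Delta>0$ and $s_0<\infty$ such that, for all $s\ge s_0$,*
$$\sup_LC_L(s)\le\log(1+s)-\Delta.$$

For the quantizers of [3] with both branches present, the side conditions hold automatically.

**Corollary 1.** *Consider a $(b_1,b_2)$-bit polar quantizer with $b_1,b_2\ge1$. It has $2^{b_1}$ equal sectors, and its magnitude thresholds are $0<\rho_1<\dots<\rho_{2^{b_2}-1}$ times the rms received level. The conclusion of Theorem 1(a) holds if*
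$$2^{b_1}+4\sqrt\pi\sum_l\rho_le^{-\rho_l^2}>4\sqrt3.\tag{3}$$
*The conclusion of Theorem 1(b) holds if the reverse strict inequality holds.*

*Proof.* A ray contributes $1/(2\sqrt3)$ to (2), and the circle of radius $\sqrt2\rho$ contributes $2\sqrt{\pi/3}\,\rho e^{-\rho^2}$. Hence (3) says $\kappa>2$, and $\kappa_\parallel=1/\sqrt3$. An affine field tangent to a centered circle is a multiple of the rotation field. It is tangent to a ray only if it is zero. ∎

Section III proves Theorem 1. Section IV applies it to quantizers with one magnitude bit.

## III. Deriving the Threshold: Proof of Theorem 1

In Sections III-A to III-D, $Z$ denotes the stationary process whose samples $Z(k)$ are i.i.d. $\mathcal N(0,I_2)$. It extends to an entire function $\mathbb C\to\mathbb C^2$. Almost surely it avoids the exceptional points of $\Gamma$ and crosses the arcs transversally [15]. Its set of crossing times is $\Lambda$. Dot products on $\mathbb C^2$ are bilinear, $\dot Z$ is the derivative, and $C$ denotes constants that may change from line to line.

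### A. Densities and Dimensions

An entire function has *width* $\beta$ if it is bounded by $C(1+|\lambda|)^Ce^{\pi\beta|\operatorname{Im}\lambda|}$. Widths add under multiplication. Both $Z$ and $\dot Z$ have width 1, since $(Z(\lambda)-Z(0))/\lambda$ is bandlimited and has finite energy.

The *zero density* of $F$ is the limit of $\#\{\text{zeros in }|\lambda|\le r\}/(2r)$, counting multiplicities. We use the Cartwright–Levinson theorem [16]: for $F\not\equiv0$ of width $\beta$, this limit exists and equals
$$\frac1{2\pi}\sum_\pm\limsup_{y\to\infty}\frac{\log|F(\pm iy)|}{y}\le\beta.\tag{4}$$
A stationary random set $S\subset\mathbb C$ has *density* $|S|=\mathbb E\,\#\{\lambda\in S:0\le\operatorname{Re}\lambda<1\}$. If $S$ is ergodic and $|S|>\beta$, a function of width $\beta$ that vanishes on $S$ is therefore zero.

**Lemma 1.** *Fix a nonzero polynomial $F$ of degree $\nu$ and a finite subset of $\mathbb C^2$. Almost surely, $F(Z)$ has zero density $\nu$, the function $Z$ avoids the finite set, and the zeros of $f(Z)$ are simple for every $f\in\mathcal F$.*

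*Proof.* As $|y|\to\infty$, the vector $Z(iy)/\sqrt{\sinh(2\pi y)/(2\pi y)}$ converges in law to a standard complex Gaussian. Hence $|y|^{-1}\log|F(Z(iy))|\to\pi\nu$ in probability, and (4) gives the density.

The pair $(Z(\lambda),\dot Z(\lambda))$ is nondegenerate in $\mathbb C^4$ for nonreal $\lambda$, and in $\mathbb R^4$ for real $\lambda$. The other two events impose conditions of codimension two on one parameter, complex or real respectively. Bulinskaya's lemma [15] excludes them. ∎

Let $\mathcal B_\beta$ be the Hilbert space of finite-energy $\mathbb C^2$-valued functions with spectrum in $[-\beta/2,\beta/2]$. Consider a random closed subspace $K$ of bandlimited functions that is covariant under time shifts. Its von Neumann dimension is
$$\dim K=\mathbb E\sum_i|h_i(0)|^2,$$
where $(h_i)$ is an orthonormal basis of $K$. For a covariant subspace of $\ell^2(S)$, evaluation at $0$ is replaced by a sum over the points with $0\le\operatorname{Re}\lambda<1$. In both cases, the dimension is the trace per unit time, $\operatorname{tr}$, of the orthogonal projection. We use the following standard properties [17], [18].

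- $\dim\mathcal B_\beta=2\beta$ and $\dim\ell^2(S)=|S|$.
- Dimension is additive over orthogonal sums and continuous along monotone sequences. It vanishes only if $K=0$ almost surely.
- For a bounded covariant operator, the dimensions of the kernel and of the closure of the range add up to the dimension of the domain.

It follows that $\dim\overline{K+K'}+\dim(K\cap K')=\dim K+\dim K'$. It also follows that imposing one linear condition at each point of a stationary set $S$ lowers the dimension by at most $|S|$.

### B. Perturbations That Move No Crossing

A *root* is a point $\lambda\in\mathbb C$ with $f(Z(\lambda))=0$ for some $f\in\mathcal F$. By Lemma 1, this $f$ is unique. To each root we attach the condition
$$\nabla f(Z(\lambda))\cdot h(\lambda)=0.\tag{5}$$
It says that the perturbation $h$ does not move the root, to first order. For a set $S$ of roots, let $K_\beta(S)$ be the space of all $h\in\mathcal B_\beta$ that satisfy (5) on $S$.

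Suppose that $2\beta<\kappa$ and $K_\beta(\Lambda)\ne0$. By ergodicity, the latter event has probability zero or one. For $h,h'\in K_\beta(\Lambda)$, the determinant $\det(h,h')$ has width $2\beta$ and vanishes on $\Lambda$, so it is identically zero. All elements of $K_\beta(\Lambda)$ are thus parallel to one holomorphic *direction field* $d:\mathbb C\to\mathbb{CP}^1$. We call a root *tangent* if the direction $d(\lambda)$ satisfies (5).

The next lemma passes from the observed crossings to all complex roots.

**Lemma 2.** *In this situation, for each $f\in\mathcal F$, either almost surely every root of $f$ is tangent, or almost surely none is.*

*Proof.* See Appendix A. ∎

The complex roots are numerous enough for zero counting to succeed.

**Proposition 1.** *(i) If $\beta<\min\{1,\kappa/2,\kappa-\kappa_\parallel\}$, then $K_\beta(\Lambda)=0$ almost surely.*

*(ii) Under the hypotheses of Theorem 1(a), there is $\beta_0>1$ such that $K_{\beta_0}(\Lambda)=0$ almost surely.*

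*Proof.* See Appendix B. ∎

### C. Uniqueness of the Signal

Let $Z$ and $Z'$ be jointly stationary, each with the Gaussian law above, and suppose that they have the same crossing times. For $t\in\Lambda$, let $\mathbf n_t$ be a unit normal to $\Gamma$ at $Z(t)$, and put
$$w_t=\frac{\mathbf n_t}{\mathbf n_t\cdot\dot Z(t)}.$$
Define $w_t'$ from $Z'$ in the same way. A perturbation $h$ of $Z$ moves the crossing $t$ by $-w_t\cdot h(t)$, to first order. Let
$$\mathcal N_\beta=\{(h,h')\in\mathcal B_\beta\oplus\mathcal B_\beta:\ w_t\cdot h(t)=w'_t\cdot h'(t)\ \text{ for all }t\in\Lambda\}.$$
Counting conditions gives only $\dim\mathcal N_1\ge4-\kappa$. The randomness of $Z$ forces more.

**Lemma 3.** $\dim\mathcal N_1\ge2$.

*Proof.* See Appendix C. ∎

**Proposition 2.** *Under the hypotheses of Theorem 1(a), almost surely $Z=OZ'$ for a random orthogonal matrix $O$ that does not depend on time.*

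*Proof.* Put $g(\beta)=\dim\mathcal N_\beta$. Frequency shifts preserve both the defining conditions and the dimension. Taking the sum and the intersection of two copies of $\mathcal N_\beta$ whose bands are offset by $\epsilon<\beta$ gives
$$2g(\beta)\le g(\beta+\epsilon)+g(\beta-\epsilon).$$
Since $g$ is monotone, it is convex.

Proposition 1(ii), applied to $Z'$, shows that $(h,h')\mapsto h$ is injective on $\mathcal N_{\beta_0}$. Hence $g(\beta_0)\le2\beta_0$. Together with $g(1)\ge2$ and convexity, this yields $g(\beta)\ge2\beta$ for all $\beta<1$.

Now let $\beta\to0$. For an orthonormal basis $(\phi_i)$ of $\mathcal N_\beta$, form the $4\times4$ matrix
$$R_\beta=\beta^{-1}\sum_i\phi_i(0)\phi_i(0)^*.$$
It satisfies $0\preceq R_\beta\preceq I_4$, and its expected trace is at least 2. For $t\in\Lambda$, put $c_t=(w_t,-w'_t)$. Then
$$c_t^TR_\beta c_t=\beta^{-1}\sup_{\phi\in\mathcal N_\beta,\ \|\phi\|\le1}|c_t\cdot(\phi(0)-\phi(t))|^2\le\pi^2t^2\beta^2|c_t|^2\to0.$$
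By Fatou's lemma, the span of the $c_t$ in $\mathbb R^4$ has expected dimension at most 2. The $w_t$ span $\mathbb R^2$, because $\kappa>\kappa_\parallel$. The span of the $c_t$ is therefore almost surely a graph over $\mathbb R^2$. That is, $w'_t=\Phi w_t$ for a single matrix $\Phi$ and all $t\in\Lambda$.

Consider $h=\dot Z-\Phi^T\dot Z'$. It has width 1, and $w_t\cdot h(t)=1-1=0$ on $\Lambda$. For large $k$ and small $\delta$, the function $h(\lambda)\operatorname{sinc}^k(\delta\lambda)$ lies in $K_{\beta_0}(\Lambda)$. Hence $h=0$, and $Z-\Phi^TZ'$ is constant. Both processes have time-averaged mean $0$ and time-averaged covariance $I_2$. The constant is therefore zero, and $\Phi$ is orthogonal. ∎

### D. Achievability

Let $\mathcal Y$ be the $\sigma$-field generated by the waveform $Q(Z(t))$, $t\in\mathbb R$. It determines $\Lambda$. Apply Proposition 2 to a copy $Z'$ that is conditionally independent of $Z$ given $\mathcal Y$, and fix the auxiliary randomness used to generate $Z'$. For each $\ell$, we obtain a $\mathcal Y$-measurable estimate $\hat Z$ that equals $(Z(1),\dots,Z(\ell))$ up to one orthogonal map of the plane.

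Given $\epsilon>0$, choose a finite $\sqrt{\epsilon/2}$-net $\mathcal O$ of the orthogonal group. Then choose $\ell$ with $\log|\mathcal O|\le\epsilon\ell$. The estimate $\hat Z$ can be approximated in $L^2$ by a function of finitely many values $Q(Z(t_i))$. As $L\to\infty$, these values agree with the nearest samples with probability tending to one. So for every large $L$, some function $\hat Z_L$ of finitely many $Y_j$ satisfies
$$\mathbb E\min_{O\in\mathcal O}\sum_{k=1}^\ell|Z(k)-O\hat Z_L(k)|^2\le2\epsilon\ell.$$

Fix such an $L$, and draw codewords with i.i.d. $\mathcal N(0,sI_2/(1+s))$ symbols. At distance $r$ from the ends of $[0,n]$, the signal (1) differs from the stationary process by a term of variance $O(1/r)$. In expectation, only $o(n)$ quantized samples are affected.

The decoder applies $\hat Z_L$ to consecutive blocks and tries every $O\in\mathcal O$ on each block. This produces a list of at most $e^{\epsilon n}$ vectors. By the ergodic theorem, with probability tending to one, some vector in the list is within squared distance $3\epsilon n$ of $(Z(1),\dots,Z(n))$. The decoder accepts a codeword $X$ if some $v$ in the list satisfies
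$$\|v-X\|^2\le n\Big(\frac2{1+s}+\epsilon'\Big),\qquad\|v\|^2\ge n(2-\epsilon'),$$
where $\epsilon'=C\sqrt\epsilon$. The transmitted codeword is accepted with probability tending to one.

For an independent codeword, $\mathbb Ee^{-(1+s)\|v-X\|^2/2}=(1+s)^{-n}e^{-\|v\|^2/2}$. By the Chernoff and union bounds, it is accepted with probability at most
$$(1+s)^{-n}e^{n\epsilon+n\epsilon'(s+2)/2}.$$
A random codebook meets the average energy constraint with probability bounded away from zero. Hence $C_L(s)\ge\log(1+s)-\epsilon-\epsilon'(s+2)/2$ for all large $L$. This proves Theorem 1(a).

### E. Converse

Refining the quantizer by extra circles can only help the receiver. We may therefore assume $2\kappa_\parallel<\kappa<2$. Fix $\kappa'$ and $\beta$ with $\kappa<\kappa'<2\beta<2$.

From now on, $Z$ is the signal (1) and $P_Z$ is its law. Let $\gamma_n$ be its law under i.i.d. Gaussian symbols of full power. Let $Y_\infty$ record the crossing times in $(0,n)$ and the values of $Q$ between them. It determines the samples $Y_j$ for every $L$.

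Identify $g\in\mathbb R^D$, where $D=2\lfloor\beta n\rfloor$, with the $\mathbb R^2$-valued function
$$g(t)=\sum_{1\le l\le\beta n}g_l\operatorname{sinc}(\beta t-l).$$
The *row* of a crossing $t$ is the functional $g\mapsto\mathbf n_t\cdot g(t)$. It has norm at most 1.

**Definition 2.** A waveform is *$(\epsilon,C_0)$-regular* if the following hold.

1. It has at most $\kappa'n$ crossings in $(0,n)$, all transversal.
2. An *exceptional set* $B$ of at most $\epsilon n$ crossings can be removed so that $|\nabla f|\ge1/C_0$ at each remaining crossing, at most $C_0$ of them lie in any unit interval, and their rows have Gram determinant at least $e^{-C_0n}$.
3. $\sum_{k=1}^n\max_{[k-1,k]}(|Z|^2+|\dot Z|^2)\le C_0n$, and $|Z(\lambda)|\le e^{C_0n}$ for $|\lambda|\le3n$.

A code near capacity produces regular waveforms with positive probability.

**Lemma 4.** *Put $\alpha=(1-\kappa/\kappa')/2$. For every $\epsilon>0$ there are $C_0,\epsilon_0,n_0>0$, independent of $s$, with the following property. If $n\ge n_0$ and an admissible input satisfies $D(P_Z\|\gamma_n)\le\epsilon_0n$, then $Z$ is $(\epsilon,C_0)$-regular with probability at least $\alpha$.*

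*Proof.* See Appendix D. ∎

On the other hand, very few regular waveforms can be estimated accurately.

**Lemma 5.** *For all small enough $\epsilon$ and every $C_0$, there are $C,c>0$, independent of $s$, with the following property. For each $s$, all large $n$, every $\eta\in(0,1)$ and every estimator $\varphi$, the event*
$$E=\Big\{Z\text{ is }(\epsilon,C_0)\text{-regular and }\sum_{k=1}^n|Z(k)-\varphi_k(Y_\infty)|^2\le\eta^2n\Big\}$$
*satisfies $\gamma_n(E)\le(C\eta^c)^n$.*

*Proof.* See Appendix E. ∎

Fix $\epsilon$ as in Lemma 5, and then $C_0$ and $\epsilon_0$ as in Lemma 4. Suppose that $C_L(s)>\log(1+s)-\epsilon_0/2$. For long reliable codes at such a rate, Fano's inequality gives
$$D(P_Z\|\gamma_n)\le n\log(1+s)-I(X;Z)\le\epsilon_0n.$$
Let $\varphi$ be the decoded codeword, and put $\eta^2=4/(1+s)$. The noise energy in the block concentrates at $\eta^2n/2$, so Lemma 4 gives $P_Z(E)\ge\alpha/2$ for large $n$. Lemma 5 and the data processing inequality now give
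$$\epsilon_0n\ge\frac\alpha2\,n\log\frac1{C\eta^c}-\log2.$$
This is impossible once $s$ exceeds a constant $s_0$ that does not depend on $L$. Theorem 1(b) follows with $\Delta=\epsilon_0/2$.

## IV. Analysis of the $(b_1,1)$-bit Polar-Quantized AWGN Channel

### A. Evaluation of the Threshold

A single magnitude threshold contributes at most $\sqrt{2\pi/(3e)}\approx0.878$ to $\kappa$, with equality at $\rho=1/\sqrt2$. Corollary 1 gives the following classification.

| $b_1$ | Phase crossing rate | Largest $\kappa$ | Lossless at every SNR as $L\to\infty$ |
|---|---|---|---|
| $1$ | $0.577$ | $1.455$ | For no $\rho$ |
| $2$ | $1.155$ | $2.032$ | For a window of $\rho$ |
| $\ge3$ | $\ge2.309$ | $\ge3.187$ | For every $\rho$ |

For $b_1=2$, condition (3) reads $\rho e^{-\rho^2}>(\sqrt3-1)/\sqrt\pi$. It holds for $0.58\le\rho\le0.84$. It is reversed for $\rho\le0.57$ and for $\rho\ge0.85$.

### B. Practical Implications

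Among the quantizers of Corollary 1, three bits are necessary and sufficient for losslessness at every SNR. The $(2,1)$-bit receiver needs only three comparators: one for each quadrature sign and one for the envelope. Its gain control must hold the envelope threshold within a window of about 3 dB.

For a fast receiver, these results suggest placing boundaries where they are crossed most often. They do not say how fast the sampling must be, and the decoder of Section III-D is not an efficient one.

## V. Conclusion

We have shown that phase and magnitude crossings add in an oversampled polar receiver with an ideal low-pass filter. If their total rate exceeds two, the capacity tends to the Shannon capacity at every SNR. If it is below two, a gap remains at high SNR. The same threshold holds for piecewise algebraic quantizers under the conditions of Theorem 1.

We have not settled the critical case $\kappa=2$, the converse at low and moderate SNR, or the rate of convergence in $L$. Part (a) also excludes boundaries with a continuous affine symmetry, such as rays alone or circles alone.

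## Appendix A: Proof of Lemma 2

Write $K(S)=K_\beta(S)$ and $\sigma=\kappa-2\beta>0$. Let $T$ be the set of all tangent roots. Let $K^d$ be the space of all $h\in\mathcal B_\beta$ parallel to $d$, and put $a=\dim K^d$.

Let $Z^\sharp$ be an independent copy of $Z$, and put
$$Z_\tau=Z\cos\tau+Z^\sharp\sin\tau,\qquad\tau\in\mathbb C.$$
The law of this family is invariant under real shifts of $\tau$. For real $\tau$, let $T_\tau$ be the tangent set of $Z_\tau$. We will show that continuing roots along complex paths in $\tau$ preserves tangency. All stationary sets below are functions of the ergodic pair $(Z,Z^\sharp)$.

*Step 1: a test for tangency.* We claim that every stationary set $S$ of roots satisfies
$$|T\setminus S|<\sigma\ \text{ and }\ \dim K(S)\ge a\quad\Longrightarrow\quad S\subset T.\tag{6}$$
Take $h\in K(S)$ and $0\ne h_0\in K(\Lambda)$. The function $h_0$ vanishes on $\Lambda\setminus T$. Hence $\det(h,h_0)$ vanishes on $\Lambda\setminus(T\setminus S)$, whose density exceeds $2\beta$. So $K(S)\subset K^d$, and the dimension bound forces equality.

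For any $\lambda$, dividing $h_0$ by a suitable power of $(\,\cdot-\lambda)$ gives an element of $K^d$ that is nonzero at $\lambda$. Therefore every root in $S$ is tangent.

*Step 2: the roots of $f$ form a connected surface.* Let $\nu=\deg f$, $x=e^{i\tau}$ and $U^\pm=(Z\mp iZ^\sharp)/2$. Then $Z_\tau=xU^++x^{-1}U^-$.

The hypersurface $f(xu^++x^{-1}u^-)=0$ in $\mathbb C^*\times\mathbb C^4$ is isomorphic to $\mathbb C^*\times\mathbb C^2\times\{f=0\}$, so it is irreducible and reduced. Its $2\nu$ solutions $x$ thus form a connected covering of a Zariski-open set of pairs $(u^+,u^-)$. By Bertini's theorem [19, Thm. 3.3.1], the covering stays connected over a general complex line. Finitely many loops in that line then permute the solutions transitively, and so do all nearby loops.

On a closed disc in the upper half-plane, $(U^+,U^-)$ approximates any given affine map with positive probability. Indeed, real polynomials approximate any polynomial on such a disc by Runge's theorem, and they are locally uniform limits of real bandlimited functions. So with positive probability, the $2\nu$ solutions $x$ form a connected covering of the $\lambda$-plane minus a discrete set. This event is shift-invariant, so it has probability one.

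Almost surely $f(Z)$ and $f(Z^\sharp)$ have no common zero, so no $\lambda$ is a root for every $\tau$. Remove from the covering the discrete set on which $dx/d\lambda=0$. We obtain a connected Riemann surface $\mathcal X_f$ on which $\tau$ is a local coordinate. It contains every root of $f(Z_\tau)$ for all but countably many $\tau$.

*Step 3: roots can be transported.* By Fubini's theorem, almost every horizontal or vertical line in the $\tau$-plane almost surely avoids these exceptional values. By invariance, every vertical line does.

We must also show that roots do not escape to infinity. For $j=1,2$, put
$$v_j(\tau)=\mathbb E\sum_{0\le\operatorname{Re}\lambda<1}\Big(\frac{|d\lambda/d\tau|}{1+|\operatorname{Im}\lambda|}\Big)^j,$$
where the sum runs over the roots of $f(Z_\tau)$. These functions depend only on $\operatorname{Im}\tau$. Changing variables from $\tau$ to $\lambda$ gives
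$$\int_{0\le\operatorname{Re}\tau<2\pi}v_2=2\nu\int_{\mathbb R}\frac{dy}{(1+|y|)^2}<\infty.$$
The roots have density at most $\nu$, so $v_1^2\le\nu v_2$. Thus $v_1$ is integrable on every vertical segment, and on horizontal segments at almost every height.

A shift-covariant injection between stationary sets preserves densities, including weighted ones. This is the mass transport principle. It shows that along such a segment, the trajectory of every root almost surely has finite length in the metric $|d\lambda|/(1+|\operatorname{Im}\lambda|)$. This metric is complete, so the trajectory continues to the end of the segment.

Applying this in both directions, we conclude that transport along the segment is almost surely a density-preserving bijection of roots. Call a height $y\ne0$ *admissible* if this holds for horizontal segments at that height, for every $f$. Almost every height is admissible.

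*Step 4: transport does not lower the dimension.* We first note a continuity property. As real $\tau\to0$, we have $Z_\tau\to Z$ with constant law. By Lusin's theorem, $T_\tau\to T_0$ in probability, locally in the plane. Since roots are simple, dominated convergence gives
$$\big|\{\lambda\in T_0:\text{ the local continuation of }\lambda\text{ to }\tau\text{ is not in }T_\tau\}\big|\to0.\tag{7}$$

Fix an admissible $y$ and a real $u\ne0$. Let $S_u$ be the transport of $T_0$ along the path $0\to iy\to u+iy\to u$. We claim that $\dim K(S_u)\ge a$, where (5) is taken with respect to $Z_u$.

Given $\epsilon>0$, discard a subset of $T_0$ of density less than $\epsilon$. We can do this so that the remaining roots $\lambda_j(\tau)$ are holomorphic on one fixed neighborhood $\Omega$ of the path. We can also arrange that $|\lambda_j(\tau)-\operatorname{Re}\lambda_j(0)|$, the gradients in (5), and the number of $\operatorname{Re}\lambda_j(0)$ per unit interval are uniformly bounded. By the Plancherel–Pólya inequality [16],
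$$A(\tau)h=\big(\nabla f_j(Z_\tau(\lambda_j(\tau)))\cdot h(\lambda_j(\tau))\big)_j$$
is then a uniformly bounded holomorphic family of covariant operators on $\mathcal B_\beta$. By (7), $\dim\ker A(\tau)\ge a-\epsilon$ on a real segment $J$ around $0$.

Suppose that $\dim\ker A(u)=a-\epsilon-b$ with $b>0$. Restrict every $A(\tau)$ to $(\ker A(u))^\perp$. The restriction is injective at $u$, and its kernel has dimension at least $b$ on $J$. For $0<\delta<1$, put
$$G=\delta+A^*A,\qquad\psi_\delta(\tau)=\operatorname{tr}\log G.$$
This function is subharmonic, as is familiar for the Fuglede–Kadison determinant, because
$$\partial\bar\partial\psi_\delta=\operatorname{tr}\big[G^{-1}(\partial A)^*(1-AG^{-1}A^*)\,\partial A\big]\ge0.$$
We have $\psi_\delta\le C$ on $\Omega$, and $\psi_\delta\le b\log\delta+C$ on $J$. The two-constants theorem gives $\psi_\delta(u)\le\omega b\log\delta+C$, where $\omega>0$ is the harmonic measure of $J$ seen from $u$. But injectivity at $u$ gives $\psi_\delta(u)/\log\delta\to0$ as $\delta\to0$. This is a contradiction.

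Hence $\dim\ker A(u)\ge a-\epsilon$. Restoring the discarded roots costs at most $\epsilon$ more. Letting $\epsilon\to0$ proves the claim.

*Step 5: conclusion.* For each root and all small enough $u$, transport along the path agrees with local continuation. By (7), $|S_u\setminus T_u|\to0$ as $u\to0$. Since $|S_u|=|T_u|$, we get $|T_u\setminus S_u|<\sigma$ for small $u$. Step 4 and (6) give $S_u\subset T_u$, and so $S_u=T_u$ almost surely. Concatenating paths extends this to every real $u$.

Mark a point $(\tau,\lambda)\in\mathcal X_f$ if its vertical transport to $\operatorname{Re}\tau$ is tangent. Almost surely, the mark is constant along almost every vertical line. By the previous paragraph and Fubini's theorem, it is also almost everywhere constant along almost every horizontal line. It is therefore almost everywhere constant on each coordinate rectangle, and hence on the connected surface $\mathcal X_f$.

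So for almost every real $\tau$, the roots of $f(Z_\tau)$ are all tangent or all non-tangent. Invariance gives the same at $\tau=0$, and ergodicity makes the alternative deterministic. ∎

## Appendix B: Proof of Proposition 1

Let $\beta<\min\{\kappa/2,\kappa-\kappa_\parallel\}$, and suppose that $0\ne h\in K_\beta(\Lambda)$. Recall that $h$ vanishes at every non-tangent crossing. We make three observations.

First, $d$ is not constant. A constant $d$ would be deterministic, by ergodicity. Almost surely, the tangent crossings would then lie only on straight pieces parallel to $d$. So $h$ would vanish on a set of density at least $\kappa-\kappa_\parallel>\beta$, which is impossible.

Second, suppose that $d$ is the direction of $\xi(Z)$, where $\xi$ is a fixed polynomial vector field with coprime components. By Lemma 1, $\xi(Z)$ never vanishes. Hence $h=p\,\xi(Z)$ with $p$ entire, and $p$ has zero density at most $\beta-\deg\xi$. Since $d$ is not constant,
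$$1\le\deg\xi\le\beta.\tag{8}$$

Third, some crossings are tangent, because $\kappa>\beta$. By Lemma 2, all roots of some $f\in\mathcal F$ are tangent. For any such $f$, the function
$$p_f=\frac{\nabla f(Z)\cdot h}{f(Z)}$$
is entire, since the roots are simple. If $p_f\equiv0$, the second observation applies to the rotated gradient of $f$ with common factors removed. Otherwise the numerator has width $\deg f-1+\beta$, so $p_f$ has zero density at most $\beta-1$.

In both cases $\beta\ge1$, which proves (i). In both cases the non-tangent crossings also have density at most $\beta-1$, because they are zeros of $p$ or of $p_f$.

For (ii), suppose that $K_\beta(\Lambda)\ne0$ for every $\beta>1$. These spaces are nested, so $d$ is the same for all $\beta$ close to 1. Letting $\beta\downarrow1$ shows that every crossing is tangent. By Lemma 2, every root of every $f\in\mathcal F$ is tangent.

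We claim that $d$ is the direction of $\xi(Z)$ for a real polynomial field $\xi$. This is known if some $p_f\equiv0$. Otherwise take distinct $f_1,f_2\in\mathcal F$ and put $r=p_{f_1}/p_{f_2}$.

The function $r$ depends only on $d$, so it is stationary. Its zeros and its poles each have density at most $\beta-1$ for every $\beta>1$, so there are none. As a quotient of functions of exponential type, it has the form $e^{a+b\lambda}$. The space $K_\beta(\Lambda)$ is closed under conjugation, so $r$ is real on $\mathbb R$ and $b$ is real. Stationarity forces $b=0$, and ergodicity makes $r$ a deterministic constant. Therefore
$$(f_2\nabla f_1-rf_1\nabla f_2)(Z)\cdot h\equiv0.$$
The polynomial field in parentheses is nonzero, since $f_1$ does not divide $f_2\nabla f_1$. Rotating it and removing common factors proves the claim.

By (8), $\xi$ is affine. It is tangent to $\Gamma$ at every crossing point, and these points are dense in the arcs. This contradicts the hypothesis of Theorem 1(a). ∎

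## Appendix C: Proof of Lemma 3

Put $W=(Z,Z')$. Let $N$ be an independent bandlimited process with i.i.d. $\mathcal N(0,I_4)$ samples. Let $m(\eta)$ be the minimum mean-square error in estimating $W(0)$ from the whole process $V=W+\eta N$.

A block of $n$ samples of $V$ carries at least $n\log(1+\eta^{-2})$ nats about $W$, because of the component $Z$ alone. The I-MMSE identity [20] states that the derivative of this information in $\eta^{-2}$ is half the block's minimum mean-square error. Dividing by $n$ and using martingale convergence, we obtain
$$\int_0^um(v^{-1/2})\,dv\ge2\log(1+u)\quad\text{for all }u>0.$$
Hence $\limsup_{\eta\to0}m(\eta)/\eta^2\ge2$.

Let $(\tilde W,\tilde N)$ be a conditionally independent copy of $(W,N)$ given $V$. Then
$$\tilde W=W+\eta(N-\tilde N),\qquad m(\eta)/\eta^2=4-\mathbb E[N(0)\cdot\tilde N(0)].$$
The triple $(W,N,\tilde N)$ has fixed marginals, so it is tight in the space of entire functions. Choose a limit in law, as $\eta\to0$, in which
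$$\mathbb E[N(0)\cdot\tilde N(0)]\le2.\tag{9}$$

In this limit, each of $N$ and $\tilde N$ is independent of $W$. Let $v=v(W)$ be a real element of $\mathcal B_1\oplus\mathcal B_1$ with $\mathbb E\|v\|^2<\infty$. Then $\langle v,N\rangle=\sum_kv(k)\cdot N(k)$ and $\langle v,\tilde N\rangle$ are defined, and both have second moment $\mathbb E\|v\|^2$. They have two further properties.

First, $\mathbb E[\langle v,N\rangle\langle v,\tilde N\rangle]\ge0$. By density, it suffices to consider $v$ with finitely many nonzero samples, each a bounded continuous function of finitely many samples of $W$. Before the limit, with $v(V)$ in place of $v(W)$, the expectation equals $\mathbb E[(\mathbb E[\langle v(V),N\rangle\mid V])^2]\ge0$. Uniform integrability carries this to the limit.

Second, $\langle v,N\rangle=\langle v,\tilde N\rangle$ whenever $v\perp\mathcal N_1$. To see this, realize the convergence almost surely by Skorokhod's theorem. The two halves of $W$ have equal crossing times, and so do the two halves of $W+\eta(N-\tilde N)$. Crossings are transversal, so comparing their displacements to first order in $\eta$ gives, in the limit,
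$$(w_t,-w'_t)\cdot(N(t)-\tilde N(t))=0\quad\text{for all }t\in\Lambda.$$
The functions $(w_t,-w'_t)\operatorname{sinc}(\,\cdot-t)$ have closed span $\mathcal N_1^\perp$. The property follows by conditioning on $W$.

Let $e_1,\dots,e_4$ be the coordinate vectors. Decompose $e_i\operatorname{sinc}=v_i+v_i^\perp$ along $\mathcal N_1$ and its complement. Both parts are real, because $\mathcal N_1$ is closed under conjugation. Now expand $\mathbb E[N_i(0)\tilde N_i(0)]$. The second property makes the cross terms vanish, and the first makes the $v_i$ term nonnegative. Thus
$$\mathbb E[N(0)\cdot\tilde N(0)]\ge\sum_i\mathbb E\|v_i^\perp\|^2=4-\dim\mathcal N_1.$$
Together with (9), this proves the lemma. ∎

## Appendix D: Proof of Lemma 4

*The stationary process.* Fix $\epsilon_1>0$. Call a crossing *poor* if $|\nabla f|<1/C_1$ there, or if more than $C_1$ crossings lie within distance 1 of it. Choose $C_1$ so that the poor crossings have density less than $\epsilon_1$. Let $\Lambda'$ be the set of the others.

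The map $h\mapsto(\mathbf n_t\cdot h(t))_{t\in\Lambda'}$ is bounded on $\mathcal B_\beta$. For $\beta'<\kappa/2$, Proposition 1(i) shows that its kernel in $\mathcal B_{\beta'}$ has dimension at most $\kappa-|\Lambda'|$. Letting $\beta'\uparrow\kappa/2$ shows that its range is dense in $\ell^2(\Lambda')$. Hence the Gram operator
$$G=\big(\mathbf n_t\cdot\mathbf n_{t'}\operatorname{sinc}(\beta(t-t'))\big)_{t,t'\in\Lambda'}$$
is injective. Choose $c>0$ so that its spectral projection $\Pi$ for $[0,18c^2]$ has trace less than $\epsilon_1$.

For a time block $I$ of integer length $\ell$, consider four quantities:

- the number $M_I$ of crossings in $I$;
- the number of poor crossings in $I$;
- the number $r_I$ of eigenvalues below $9c^2$ of the submatrix of $G$ indexed by $\Lambda'\cap I$;
- the sum $e_I=\sum_{t\in\Lambda\cap I}(1+\operatorname{dist}(t,\partial I))^{-1}$.

Since $G\succeq18c^2(1-\Pi)$, we have $\mathbb Er_I\le2\epsilon_1\ell$. Also $\mathbb Ee_I=O(\log\ell)$, so we can choose $\ell$ with $\mathbb Ee_I\le\epsilon_1c^2\ell$. All four quantities are at most $M_I$. If $c$ and $C_1$ avoid a countable set, all four are almost surely continuous under locally uniform convergence of the waveform.

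*Inputs near capacity.* Consider any sequence of admissible inputs, at arbitrary SNRs, with $n\to\infty$ and $D(P_Z\|\gamma_n)=o(n)$. Talagrand's inequality $W_2^2\le2D$ [21] couples $Z(1),\dots,Z(n)$ to standard Gaussian samples with total mean-square error $o(n)$. The samples outside $[1,n]$ have variance at most 1 and a vanishing effect away from the ends. Partition $(0,n]$ into blocks of length $\ell$. Seen from a uniformly random block, $Z$ then converges in law to the stationary process.

The counts $M_I$ are uniformly integrable along this sequence. Indeed, put $F=\prod_{f\in\mathcal F}f$ and let $k$ be an integer in $I$. Jensen's formula gives
$$M_I\log2\le\log^+\max_{|\lambda-k|\le2\ell}|F(Z(\lambda))|+\log^+\frac1{|F(Z(k))|}.$$
The first term has bounded second moment, by the energy constraint. The second has an exponential moment under the Gaussian law, and the relative entropy of $Z(k)$ from that law tends to zero. The Donsker–Varadhan inequality therefore makes it uniformly integrable.

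So the means of all four quantities converge to their stationary values. An incomplete last block contributes $o(n)$ crossings, which we remove.

Consider the matrix of the rows of the non-poor crossings. Deleting from the rows of a block $I$ all columns $l\in\mathbb Z$ with $l/\beta\notin I$ changes them by at most $Ce_I$ in squared Frobenius norm. After these deletions, the matrix is block diagonal. Applying singular value perturbation twice, we find that its number of rows exceeds its number $r$ of singular values of size at least $c$ by at most
$$\sum_I(r_I+Ce_I/c^2).$$
By the Cauchy–Binet formula, some $r$ rows have Gram determinant at least $c^{2r}2^{-M}$, where $M$ is the total number of crossings. Let $B$ consist of all other crossings. Then $\mathbb E\,\#B\le C\epsilon_1n+o(n)$, with $C$ independent of $\epsilon_1$.

By Markov's inequality, $M\le\kappa'n$ with probability at least $2\alpha-o(1)$. For small $\epsilon_1$, we have $\#B>\epsilon n$ with probability at most $\alpha/4$. Condition 3 of Definition 2 fails with probability at most $\alpha/4$ for large $C_0$, by the energy constraint and Markov's inequality. The constants do not depend on the sequence, so the lemma follows by contradiction. ∎

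## Appendix E: Proof of Lemma 5

Under $\gamma_n$, the samples $Z(k)$ are independent. Their variance per component is $v_k=1$ for $1\le k\le n$, and $v_k=1/(1+s)$ otherwise.

*Step 1: conditioning on the exceptional set.* Let $M$ be the number of crossings in $(0,n)$, and let $F=\prod_{f\in\mathcal F}f$. For $R>1$, Jensen's formula gives
$$4^M\le\Big(\max_{|\lambda-1|\le Rn}|F(Z(\lambda))|\Big/|F(Z(1))|\Big)^{\log4/\log R}.$$
Small negative powers of $|F(Z(1))|$ are integrable. Fixing $R$ large therefore gives $\mathbb E4^M\le e^{Cn}$.

Let $E_B$ be the event $E$ with a prescribed exceptional set $B=\{t_1<\dots<t_k\}$. The Kac–Rice formula [15] states that, for nonnegative $\Psi$,
$$\mathbb E\sum_{B\subset\Lambda\cap(0,n),\ \#B=k}\Psi(Z,B)=\int\mathbb E\big[\Psi J\mid Z(t_i)=z_i,\ i\le k\big]\,d\mu(t,z).$$
Here $z_i\in\Gamma$ and $J=\prod_i|\mathb{n}_i\cdot\dot Z(t_i)|$, where $\mathbf n_i$ is the unit normal at $z_i$. The measure $\mu$ is the density of $(Z(t_i))_i$ times Lebesgue measure in $t$ and arc length in $z$. Denote the conditional Gaussian law by $\gamma_B$.

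The weight $J$ is the absolute value of a polynomial of degree $k$ in Gaussian variables. Hypercontractivity [22] gives $\|J\|_4\le3^{k/2}\|J\|_2$, and hence $\|J\|_2\le3^k\|J\|_1$. Apply the Cauchy–Schwarz inequality, compare with the case $\Psi=1$, and sum over $k$. This gives
$$\gamma_n(E)\le\mathbb E[4^M]\,\sup\gamma_B(E_B)^{1/2}.\tag{10}$$
It remains to bound $\gamma_B(E_B)$ for fixed $B$ and $z$, with $\#B\le\epsilon n$.

*Step 2: perturbations that vanish on $B$.* Put $\delta=1-\beta$. Consider the real functions $p(t)=\sum_{1\le l\le\delta n}p_l\operatorname{sinc}(\delta t-l)$ that vanish on $B$. They form a space of dimension at least $(\delta-\epsilon)n-1$. Draw the coefficients from the standard Gaussian law on this space. Then
$$\operatorname{Var}p(k)\le1,\qquad\sum_{k\in\mathbb Z}\operatorname{Var}p(k)\ge n-\frac{\epsilon n+1}\delta,\qquad\sum_{k\notin[1,n]}\operatorname{Var}p(k)=O(\log n).$$
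By Markov's inequality, for large $n$ we can fix a realization with
$$\sum_k\frac{p(k)^2}{v_k}\le8n,\qquad\#\{1\le k\le n:|p(k)|<\epsilon\}\le\frac{10\epsilon n}\delta.\tag{11}$$

For $g\in[-\frac12,\frac12]^D$, the product $pg$ lies in $\mathcal B_1$ and vanishes on $B$. By (11), $\sum_k|p(k)g(k)|^2/v_k\le16n$ on at least half of this cube. For those $g$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\gamma_B(E_B)^2\le e^{16n}\gamma_B(Z+pg\in E_B).$$
Averaging over $g$, we obtain
$$\gamma_B(E_B)^2\le2e^{16n}\,\mathbb E\operatorname{vol}\mathcal G,\qquad\mathcal G=\{g\in[-\tfrac12,\tfrac12]^D:Z_0+pg\in E_B\},\tag{12}$$
where $Z_0\sim\gamma_B$. Fix $Z_0$ with $\mathcal G\ne\emptyset$. Almost surely, $Z_0$ lies off $\Gamma$ at every zero of $p$ in $[0,n]\setminus B$.

*Step 3: the remaining crossings.* For $f\in\mathcal F$, write
$$\frac{f(Z_0(t)+p(t)g(t))}{p(t)}=u_f(t)+b_f(t,g),\qquad u_f=\frac{f(Z_0)}p.\tag{13}$$
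The term $b_f$ is a polynomial in $Z_0(t)$, $p(t)$ and $g(t)$. At a crossing, the gradient of (13) in $g$ is $\pm|\nabla f|$ times the row of that crossing. In particular, it contains no factor of $p$.

For $g\in\mathcal G$, let $t_1<\dots<t_m$ now denote the crossings outside $B$, and let $f_j$ be their polynomials. Let $R_j\ge1$ be the least power of two that bounds $|b_{f_j}|$ and $|\partial_tb_{f_j}|$ at $t_j$. Regularity, (11) and the Plancherel–Pólya inequality give $\sum_j\log R_j\le Cn$. So there are at most $e^{Cn}$ choices for $m$, the $f_j$, the $R_j$ and the values of $Q$ between crossings. Fix one choice, and let $\mathcal G'$ be the corresponding part of $\mathcal G$.

By the implicit function theorem and regularity, the map $g\mapsto(t_j)$ has Jacobian at least $e^{-Cn}/\prod_j(|\dot u_{f_j}(t_j)|+R_j)$. Moreover, $|u_{f_j}(t_j)|\le R_j$. Define measures on $(0,n)$ by
$$d\mu_{f,R}=(|\dot u_f|+R)\,\mathbf 1\{|u_f|\le R\}\,dt.$$
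The coarea formula gives
$$\operatorname{vol}\mathcal G'\le e^{Cn}\int_{t_1<\dots<t_m}\mathcal H^{D-m}(\mathcal G'_t)\prod_jd\mu_{f_j,R_j}(t_j),\tag{14}$$
where $\mathcal G'_t$ is the fiber over $t$ and $\mathcal H$ is Hausdorff measure.

We next bound the total mass in (14). We have
$$\int_0^n|\dot u_f|\,\mathbf 1\{|u_f|\le R\}\,dt=\int_{-R}^R\#\{t\in(0,n):u_f(t)=u\}\,du.$$
Apply Jensen's formula to $f(Z_0)-up$ on a disc of radius $2n$, centered at an integer $k\in[1,n]$ with $|p(k)|\ge\epsilon$. The count is at most
$$C\Big(n+\log(1+R)+\log^+\frac1{|f(Z_0(k))-up(k)|}\Big).$$
Hence $\mu_{f,R}$ has mass at most $CnR^2$. The measure $\sum_{f,R}R^{-3}\mu_{f,R}$ then has mass at most $Cn$. So the product measure of the ordered tuples in (14) is at most
$$\frac{(Cn)^m}{m!}\prod_jR_j^3\le e^{Cn}.\tag{15}$$

*Step 4: the fibers.* On $\mathcal G'_t$, the record $Y_\infty$ is fixed. The vector $(p(k)g(k))_{1\le k\le n}$ therefore lies in a fixed ball of radius $\eta\sqrt n$.

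The map $g\mapsto(g(k))_{k\in\mathbb Z}$ is $\beta^{-1/2}$ times an isometry. Its part outside $[1,n]$ has squared Frobenius norm $O(\log n)$. By (11), all but $21\epsilon n/\delta$ singular values of $g\mapsto(p(k)g(k))_{1\le k\le n}$ are thus at least $\epsilon/2$. In the singular coordinates, all but $21\epsilon n/\delta$ coordinates of $g$ are confined to a ball of radius $2\eta\sqrt n/\epsilon$. The others lie in a ball of radius $\sqrt D$.

The fiber lies in the smooth part of the zero set of $m$ polynomials of bounded degree. Its measure is at most the sum of the volumes of its projections onto the $\binom Dm$ coordinate planes of dimension $D-m$, counted with multiplicity. By Bézout's theorem, the multiplicities are almost everywhere at most $e^{Cn}$. A ball of radius $r\sqrt n$ in dimension $k$ has volume at most $r^ke^{\pi n}$. Therefore
$$\mathcal H^{D-m}(\mathcal G'_t)\le e^{Cn}\eta^{c_1n},\qquad c_1=2\beta-\kappa'-22\epsilon/\delta,$$
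and $c_1>0$ for small $\epsilon$. Combining this bound with (10), (12), (14) and (15) proves the lemma with $c=c_1/4$. ∎
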